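# Sharp Limits of Crammer–Singer-Type Losses in Predictor-Rejector Classification with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

The Crammer–Singer (CS) loss compares the score of the label with a single competitor, the highest one. A recent paper calibrates CS losses for $K$-class classification with abstention in the predictor-rejector framework, provided that the abstention cost $c$ is below $1/2$. We determine how far this approach can go. Consider nonnegative losses that read only the rejector, the score of the label, and the $m$ highest competing scores, where $K\ge m+2$. Assume that they are jointly convex or have the multiplicative convex form used in that paper. We prove that a calibrated loss of this kind exists if and only if $c<m/(m+1)$. For $(m-1)/m\le c<m/(m+1)$, we also find the best constant in a linear excess risk bound. When the loss is scaled so that its largest Bayes risk is $c$, this constant is exactly $1+(1-c)/\delta$, where $\delta=m/(m+1)-c$. An explicit polyhedral loss attains it. The divergence as $\delta\to0$ comes from rejecting by the sign of the rejector alone: the same loss has constant at most $m+2$ if the rejection rule may also use a gap between scores.

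## 1 Introduction

Multi-class surrogate losses differ in how much of the score vector they use. The cross-entropy loss depends on all $K$ scores. The CS loss (Crammer & Singer, 2001) depends on two, so each example updates only its label and its strongest competitor. The price is that the CS loss is guaranteed to identify the most likely class only when that class has probability above $1/2$ (Zhang, 2004; Liu, 2007).

Abstention offers a way around this defect. Ramaswamy et al. (2018) calibrate hinge-type CS losses for costs $c\le1/2$ by rejecting when the two highest scores are close. Anonymous (2026), which we call the source paper, instead trains a separate rejector. It calibrates multiplicative (MCS) and additive (ACS) CS losses for $c<1/2$ and proves excess risk bounds that do not depend on $K$, one of them linear.

Two restrictions remain. The cost must be strictly below $1/2$, and the constant in the proof of the linear bound grows like $1/(1-2c)$. One could hope to remove both by a better loss, perhaps one that is not a function of the margin or that treats the labels unequally.

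We show that this is impossible within the convexity classes of the source paper, and we determine what is gained by reading more competitors. Say that a loss has *order $m$* if it reads only the $m$ highest competitors. Call it *admissible* if it is jointly convex or multiplicative with convex factors (Section 4.1). Let $K\ge m+2$ and $\delta=m/(m+1)-c$. Our results are the following.

- **The range of costs.** A calibrated admissible loss of order $m$ exists if and only if $\delta>0$. For $m=1$ this is the source paper's condition, including its strictness.
- **The optimal constant.** For $(m-1)/m\le c<m/(m+1)$, the best scale-normalized linear constant over all admissible losses of order $m$ is exactly $1+(1-c)/\delta$. This is our main result. For $m=1$ it shows that the source paper's hinge loss can be improved by a factor of less than $3/2$.
- **The cause of the divergence.** For label-symmetric losses, giving up convexity in the rejector lowers the optimal constant by exactly one. Reading one more competitor, or changing the rejection rule, removes the divergence.

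**Table 1:** Best normalized linear constant for $(m-1)/m\le c<m/(m+1)$ and $K\ge m+2$.

| Losses | Rejection rule | Constant |
|---|---|---|
| Order $m$, admissible | $r\le0$ | exactly $1+(1-c)/\delta$ |
| Order $m$, symmetric, convex in the scores | $r\le0$ | exactly $(1-c)/\delta$ |
| Order $m+1$, jointly convex | $r\le0$ | at most $m+3$ |
| Order $m$, jointly convex | uses $r$ and a score gap | at most $m+2$ |

Appendix A discusses earlier work, including the losses on which our construction is based.

## 2 Problem Setup

Let $\mathcal Y=\{1,\dots,K\}$ and $c\in(0,1)$. A predictor $\boldsymbol g:\mathcal X\to\mathbb R^K$ and a rejector $r:\mathcal X\to\mathbb R$ abstain at $\boldsymbol x$ if $r(\boldsymbol x)\le0$. Otherwise they output a label $\hat y$ that maximizes $g_y(\boldsymbol x)$, with any fixed rule for ties. Suppressing $\boldsymbol x$, the target loss is
$$L_{0\text{-}1\text{-}c}(r,\boldsymbol g;y)=\mathbb I_{r>0}\,\mathbb I_{\hat y\ne y}+c\,\mathbb I_{r\le0}.$$

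A *surrogate loss* is a function $L:\mathbb R\times\mathbb R^K\times\mathcal Y\to[0,\infty)$ that is continuous in $(r,\boldsymbol g)$. We write $R_{0\text{-}1\text{-}c}$ and $R$ for the two risks, and $R^*_{0\text{-}1\text{-}c}$ and $R^*$ for their infima over measurable functions. We also write $(t)_+=\max\{t,0\}$, and $\boldsymbol e_y$ for the $y$-th unit vector.

## 3 Calibration and Excess Risk Bound

For a class probability vector $\boldsymbol\eta$ in the simplex $\Delta_K$, define
$$W(r,\boldsymbol g;\boldsymbol\eta)=\sum_y\eta_yL(r,\boldsymbol g;y),\qquad H(\boldsymbol\eta)=\inf_{r,\boldsymbol g}W(r,\boldsymbol g;\boldsymbol\eta),\qquad \Delta W=W-H .$$
Let $H_+$, $H_-$ and $H_0$ be the same infimum restricted to $r>0$, $r\le0$ and $r=0$, respectively. Put $\eta^*=\max_y\eta_y$ and $\rho=\max\{\eta^*,1-c\}$. The pointwise target Bayes risk is $1-\rho$, and the pointwise target excess risk is
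$$\Delta W_{0\text{-}1\text{-}c}=\begin{cases}\rho-\eta_{\hat y}&\text{on prediction},\\ \rho-1+c&\text{on abstention}.\end{cases}\tag{1}$$

We call $L$ *calibrated* if, for every $\boldsymbol\eta$, the infimum of $\Delta W$ over pairs with $\Delta W_{0\text{-}1\text{-}c}>0$ is positive (Ramaswamy & Agarwal, 2016). Unlike the rejection-calibration of the source paper, this standard notion also constrains approximate minimizers. It is necessary for any *excess risk bound*
$$R_{0\text{-}1\text{-}c}(r,\boldsymbol g)-R^*_{0\text{-}1\text{-}c}\le\Gamma\big(R(r,\boldsymbol g)-R^*\big)\tag{2}$$
that holds for all distributions with a non-decreasing $\Gamma$ satisfying $\Gamma(t)\to0$ as $t\to0$.

Let $C(L)\in(0,\infty]$ be the smallest $C$ such that $\Delta W_{0\text{-}1\text{-}c}\le C\,\Delta W$ for all $r,\boldsymbol g,\boldsymbol\eta$. This is also the smallest $C$ for which (2) holds with $\Gamma(t)=Ct$. One direction follows by integration, and the other by taking a distribution with a single input. If $C(L)<\infty$, then $L$ is calibrated, since (1) takes finitely many values for each $\boldsymbol\eta$.

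Multiplying $L$ by a large number makes $C(L)$ small, so constants can be compared only after fixing a scale (cf. Osokin et al., 2017). We use
$$B(L)=\max_{\boldsymbol\eta}H(\boldsymbol\eta),\qquad \Lambda(L)=\frac{B(L)}{c}\,C(L),$$
with $\Lambda(L)=\infty$ if $C(L)=\infty$. Thus $\Lambda(L)$ is the linear constant after $L$ is rescaled to have largest Bayes risk $c$. Since $B(L)\le\max_yL(0,\boldsymbol 0;y)$, our lower bounds also hold if the scale is fixed by the value of the loss at the origin.

## 4 Crammer–Singer Losses of Higher Order

### 4.1 Losses That Read $m$ Competitors

**Definition 4.1.** Let $1\le m\le K-1$. A loss has *order $m$* if $L(r,\boldsymbol g;y)=L(r,\boldsymbol g';y)$ whenever there is a set $T\subseteq\mathcal Y\setminus\{y\}$ of size $m$ such that

- $\boldsymbol g$ and $\boldsymbol g'$ agree on $T\cup\{y\}$, and
- all their other coordinates are at most $\min_{j\in T}g_j$.

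Such a loss may depend on the identities of the label and of the leading competitors, as well as on their scores. We assume neither translation invariance nor monotonicity.

**Definition 4.2.** A loss is *admissible* if it is jointly convex in $(r,\boldsymbol g)$, or if
$$L(r,\boldsymbol g;y)=\ell(\boldsymbol g;y)\,\psi_1(r)+\psi_2(r)$$
with $\ell(\cdot;y)$, $\psi_1$ and $\psi_2$ nonnegative and convex. A loss is *symmetric* if it is unchanged when the same permutation is applied to the label and to the scores.

Let $\mathcal A_m$ be the class of admissible losses of order $m$. Let $\mathcal S_m$ be the class of symmetric losses of order $m$ that are convex in $\boldsymbol g$ for each $r$, with no convexity required in $r$. Every MCS and ACS loss of the source paper belongs to $\mathcal A_1\cap\mathcal S_1$.

### 4.2 An Additive Loss of Order $m$

Let $g^{-y}_{[1]}\ge g^{-y}_{[2]}\ge\cdots$ be the sorted scores of the labels other than $y$. For $s\in\mathbb R$, define
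$$M_y(s,\boldsymbol g)=\max_{0\le k\le m}\frac1{k+1}\sum_{i=1}^k\big(s+g^{-y}_{[i]}-g_y\big)
=\max_{A\ni y,\ |A|\le m+1}\Big\{\Big(1-\frac1{|A|}\Big)s+\frac1{|A|}\sum_{j\in A}g_j-g_y\Big\}.\tag{3}$$
For $\beta\in(0,1)$, our loss is
$$L_{m,\beta}(r,\boldsymbol g;y)=M_y(r+\beta,\boldsymbol g)+c\,(1-\beta-r)_+ .\tag{4}$$
The first expression in (3) shows that this loss is nonnegative and has order $m$. The second shows that it is jointly convex and polyhedral. Hence $L_{m,\beta}\in\mathcal A_m\cap\mathcal S_m$.

The construction connects two known losses. For $m=K-1$, the function $M_y(1,\cdot)$ is the Restricted-Max-Margin loss of Nowak-Vila et al. (2022) for the 0-1 loss. For $m=1$, the source paper's ACS-hinge loss equals $3L_{1,2/3}(2r/3,2\boldsymbol g/3;y)$.

## 5 Calibration Conditions

From now on, let
$$S=\{1,\dots,m+1\},\qquad \delta=\frac m{m+1}-c,$$
and let $\Delta_S$ be the set of probability vectors supported in $S$. Our lower bounds start from the following fact. For some class probability vector, predicting an impossible label costs no more than the best prediction.

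**Proposition 5.1.** *Let $K\ge m+2$ and $L\in\mathcal A_m\cup\mathcal S_m$. There is $\boldsymbol\eta\in\Delta_S$ such that, for every $\varepsilon>0$, some pair $(r,\boldsymbol g)$ satisfies*
$$r>0,\qquad \eta_{\hat y}=0,\qquad W(r,\boldsymbol g;\boldsymbol\eta)\le H_+(\boldsymbol\eta)+\varepsilon .$$
*If $L\in\mathcal S_m$, then $\boldsymbol\eta$ can be taken uniform on $S$.*

Appendix B.2 gives the proof. The idea is to find a near-optimal score vector in which all labels of $S$ tie for first place. Each of them then has $m$ competitors at the top, so the loss cannot notice one more label joining the tie. Without symmetry, the tie is found by a topological argument.

**Theorem 5.2.** *Let $K\ge m+2$. The class $\mathcal A_m$ contains a calibrated loss if and only if $c<m/(m+1)$. The same holds for $\mathcal S_m$.*

**Corollary 5.3.** *For $0<c<1-1/K$, the least order of a calibrated admissible loss is $\lfloor1/(1-c)\rfloor$.*

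Both statements are proved in Appendix D.1. The corollary covers every cost at which abstention can be strictly better than prediction.

**Remark 5.4.** For symmetric losses that are convex in $\boldsymbol g$, selecting the competitors by another rule does not help. All our lower bounds remain valid for them if order $m$ is replaced by the following condition: wherever $L(r,\cdot\,;y)$ is differentiable, at most $m$ competitors have a positive partial derivative. See Appendix B.3.

## 6 Excess Risk Bounds

We first give a lower bound that needs no normalization and applies to every rate $\Gamma$.

**Theorem 6.1.** *Let $K\ge m+2$ and $c<m/(m+1)$, and let $L\in\mathcal A_m\cup\mathcal S_m$ be calibrated. There is a distribution on which, for every $\varepsilon>0$, some pair $(r,\boldsymbol g)$ never abstains, errs with probability one, and satisfies*
$$R(r,\boldsymbol g)\le\Big(1+\frac\delta c\Big)R^*+\varepsilon .$$
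*Consequently, every $\Gamma$ in (2) satisfies $\Gamma(t)\ge1-c$ for all $t>\delta B(L)/c$.*

The proof is in Appendix D.2. It writes the vector of Proposition 5.1 as a mixture of vectors on the rejection boundary, where calibration forces $H_+=H$.

The losses in Theorems 6.1 and 6.3 of the source paper have $B(L)\le1+c$. For $K\ge3$, the constants hidden in their bounds $O(\max\{t,\sqrt t\})$ must therefore grow at least like $(1-2c)^{-1/2}$ as $c\to1/2$.

We next bound the constant of the loss (4).

**Theorem 6.2.** *Let $K\ge m+1$ and $c<m/(m+1)$, and put $\kappa=\min\{1/(m+1),\ \delta/(1-c)\}$. Then $B(L_{m,\beta})=c$ and*
$$\Lambda(L_{m,\beta})=C(L_{m,\beta})\le\max\Big\{\frac1{\kappa\beta},\frac1{1-\beta}\Big\}.$$
*For $\beta=1/(1+\kappa)$, the right-hand side is $1+\max\{m+1,\ (1-c)/\delta\}$.*

Appendix D.3 proves this by checking an affine inequality at the vertices of a truncated cube. When $m$ is the least order that permits calibration, the bound is optimal.

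**Theorem 6.3.** *Let $K\ge m+2$, and let $c>0$ satisfy $(m-1)/m\le c<m/(m+1)$. Then*
$$\min_{L\in\mathcal A_m}\Lambda(L)=1+\frac{1-c}{\delta},\qquad \min_{L\in\mathcal S_m}\Lambda(L)=\frac{1-c}{\delta}.$$
*The first minimum is attained by $L_{m,\beta}$ with $\beta=(1-c)/(1-c+\delta)$. Both expressions remain lower bounds for $0<c<(m-1)/m$.*

The proof is in Appendix D.4.

**Remark 6.4.** Take $m=1$ and $K\ge3$. Throughout the source paper's range $0<c<1/2$, the optimum over $\mathcal A_1$ is
$$\frac{3-4c}{1-2c}.$$
By Theorem 6.2 with $\beta=2/3$, the ACS-hinge loss has $\Lambda\le(3-3c)/(1-2c)$, which is less than $3/2$ times the optimum. In contrast, $L_{2,3/4}$ reads two competitors and has $\Lambda\le4$ for every $c\le1/2$. More generally, Theorem 6.2 gives a loss of order $m+1$ with $\Lambda\le m+3$ for every $c\le m/(m+1)$.

The divergence can also be removed without changing the loss. Let $g_{[1]}\ge\dots\ge g_{[K]}$ be all the scores in sorted order.

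**Theorem 6.5.** *Let $K\ge m+1$, $c\le m/(m+1)$ and $L=L_{m,\beta}$. Replace the rejection rule $r\le0$ by*
$$\min\big\{r+\beta,\ m\,(g_{[1]}-g_{[m+1]})\big\}\le\frac{m+1}{m+2}.$$
*Then $B(L)=c$, and (2) holds for the resulting classifier with $\Gamma(t)=(m+2)\,t$.*

Appendix D.5 contains the proof. For $m=1$, a bounded constant with a gap-based rule is already known: the loss of Ramaswamy et al. (2018) has normalized constant at most $2$. Theorems 6.3 and 6.5 show that, at every order $m\le K-2$, rejection by the sign of $r$ is worse by an unbounded factor as $c\uparrow m/(m+1)$. At $c=m/(m+1)$ it cannot be calibrated in either class, while the gap-based rule still has a linear bound.

## 7 Conclusion

For admissible losses and $K\ge3$, both the condition $c<1/2$ and the factor $1/(1-2c)$ in the source paper are forced by reading one competitor and rejecting by the sign of the rejector. They are the first case of a hierarchy. Order $m\le K-2$ supports exactly the costs below $m/(m+1)$, and at the least feasible order the optimal normalized constant is $1+(1-c)/\delta$.

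Our results concern risks relative to all measurable functions and make no claim about restricted models or empirical performance. We have not determined the optimal constant above the least feasible order, or for general rejection rules.

## A Detailed Related Work

*Predictor-rejector losses* were introduced for two classes by Cortes et al. (2016). Ni et al. (2019) derive a condition on the rejection boundary that multi-class losses must satisfy. Our Lemma C.1 is a derivative-free form of that idea. Mao et al. (2024) obtain calibrated nonconvex losses. The source paper is the closest work, and (4) follows its way of letting the rejector set the margin.

*Other rejection rules* behave differently. Ramaswamy et al. (2018) and Fathony et al. (2018) give explicit convex abstention losses for $c\le1/2$. In their preprint, the former suggest that larger costs are fundamentally harder, and Theorem 5.2 gives one precise sense in which this is true. Losses that may read all scores can handle every cost (Mozannar & Sontag, 2020; Finocchiaro et al., 2019). Calibrated polyhedral losses always have a linear bound (Frongillo & Waggoner, 2021). That result concerns a given loss, whereas Theorem 6.3 optimizes the constant over a class of losses.

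*Losses built from the highest competitors* include the ordered weighted losses of Usunier et al. (2009) and Reddi et al. (2019). The latter give tail conditions on $\boldsymbol\eta$ that suffice for top-$k$ calibration. Finocchiaro et al. (2022) derive such conditions for several top-$k$ hinge losses. These works already connect the number of competitors to the probabilities that a loss can resolve. They study particular families and have no rejector.

*Maxima of subset averages*, as in (3), occur in the losses of Fathony et al. (2016) and Duchi et al. (2018). The restriction to subsets containing the label corresponds to the loss of Nowak-Vila et al. (2022). We bound the subset size, couple the margin to the rejector, and prove that the result is optimal in the sense of Theorem 6.3.

## B Useful Propositions

### B.1 Continuity and Selection

**Proposition B.1.** *For any nonempty $U\subseteq\mathbb R^{K+1}$, the function $h(\boldsymbol\eta)=\inf_{u\in U}W(u;\boldsymbol\eta)$ is concave and continuous on $\Delta_K$.*

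*Proof.* As an infimum of linear functions, $h$ is concave and upper semicontinuous. Let $\boldsymbol\eta^n\to\boldsymbol\eta$ and $\varepsilon\in(0,1)$. For large $n$ we have $\boldsymbol\eta^n\ge(1-\varepsilon)\boldsymbol\eta$ coordinatewise. Since $L\ge0$,
$$W(u;\boldsymbol\eta^n)\ge(1-\varepsilon)W(u;\boldsymbol\eta)\quad\text{for all }u.\tag{5}$$
Taking infima gives lower semicontinuity. ∎

**Proposition B.2.** *Let $U$ be a convex subset of a Euclidean space. Let $q:U\times\Delta_S\to\mathbb R$ be convex in its first argument and continuous in its second. Suppose that each $\boldsymbol\eta$ admits $u$ with $q(u,\boldsymbol\eta)<0$. Then there is a continuous $u:\Delta_S\to U$ with $q(u(\boldsymbol\eta),\boldsymbol\eta)<0$ for all $\boldsymbol\eta$.*

*Proof.* By compactness, finitely many open sets $\{\boldsymbol\eta:q(u_i,\boldsymbol\eta)<0\}$ cover $\Delta_S$. Let $u(\boldsymbol\eta)$ be the average of the $u_i$ with weights proportional to $(-q(u_i,\boldsymbol\eta))_+$. This map is continuous, and convexity gives the inequality. ∎

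We also use the following classical result.

**KKM lemma** (Knaster et al., 1929). *Let $D_y\subseteq\Delta_S$, $y\in S$, be closed sets. If every $\boldsymbol\eta\in\Delta_S$ lies in $D_y$ for some $y$ with $\eta_y>0$, then $\bigcap_{y\in S}D_y\ne\emptyset$.*

For an admissible loss, the function
$$F(r;\boldsymbol\eta)=\inf_{\boldsymbol g}W(r,\boldsymbol g;\boldsymbol\eta)$$
is finite and convex in $r$. In the jointly convex case it is a partial minimum of a convex function. In the multiplicative case it is a nonnegative multiple of $\psi_1$, plus $\psi_2$. In particular, $F$ is continuous in $r$, so $H_+\le H_0$.

### B.2 Proof of Proposition 5.1

Definition 4.1, applied with $T=S\setminus\{y\}$, has the following consequence.

> **(R)** If every label of $S$ maximizes $\boldsymbol g$, then raising $g_{m+2}$ to the maximum does not increase $L(r,\boldsymbol g;y)$ for any $y\in S$.

This is the only use of the order in our lower bounds.

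**Case $L\in\mathcal A_m$.** Fix an integer $n\ge1$. Apply Proposition B.2 on $U=(0,\infty)$ to
$$F(r;\boldsymbol\eta)-H_+(\boldsymbol\eta)-1/n .$$
This gives a continuous function $r(\boldsymbol\eta)>0$. Apply it again on $U=\mathbb R^K$ to
$$W(r(\boldsymbol\eta),\boldsymbol g;\boldsymbol\eta)-H_+(\boldsymbol\eta)-1/n .$$
This gives a continuous $\boldsymbol g(\boldsymbol\eta)$ with $W(r(\boldsymbol\eta),\boldsymbol g(\boldsymbol\eta);\boldsymbol\eta)<H_+(\boldsymbol\eta)+1/n$ on $\Delta_S$. The continuity hypotheses follow from Proposition B.1 and the continuity of $L$.

We claim that there are $\boldsymbol\eta^n\in\Delta_S$, $r^n>0$, a vector $\boldsymbol g^n$, and a maximizer $z_n$ of $\boldsymbol g^n$ such that
$$\eta^n_{z_n}=0,\qquad W(r^n,\boldsymbol g^n;\boldsymbol\eta^n)<H_+(\boldsymbol\eta^n)+1/n .$$
This is immediate if some $\boldsymbol g(\boldsymbol\eta)$ has a maximizer outside the support of $\boldsymbol\eta$. Otherwise, the closed sets
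$$D_y=\{\boldsymbol\eta\in\Delta_S:\ y\text{ maximizes }\boldsymbol g(\boldsymbol\eta)\},\qquad y\in S,$$
satisfy the hypothesis of the KKM lemma. Take $\boldsymbol\eta^n$ in their intersection and apply (R). This proves the claim with $z_n=m+2$.

Pass to a subsequence on which $z_n=z$ is constant and $\boldsymbol\eta^n\to\boldsymbol\eta$. Then $\eta_z=0$. By (5) and the continuity of $H_+$,
$$\limsup_nW(r^n,\boldsymbol g^n;\boldsymbol\eta)\le H_+(\boldsymbol\eta).$$
Choose $n$ large and increase $g^n_z$ slightly. Then $z$ is the unique maximizer, and the risk is at most $H_+(\boldsymbol\eta)+\varepsilon$ by continuity.

**Case $L\in\mathcal S_m$.** Let $\boldsymbol\eta$ be uniform on $S$. Choose $r>0$ and $\boldsymbol g$ with $W(r,\boldsymbol g;\boldsymbol\eta)<H_+(\boldsymbol\eta)+\varepsilon$. By symmetry and convexity, averaging $\boldsymbol g$ over the permutations of $S$ does not increase $W$. We may therefore assume that $\boldsymbol g$ is constant on $S$. Either a label outside $S$ is already a maximizer, or (R) makes $m+2$ one. A small increase of that score finishes the proof. ∎

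### B.3 Proof of Remark 5.4

It suffices to verify (R). Fix $r$ and $y\in S$, and put $z=m+2$. Consider the open set
$$O=\{\boldsymbol g:\ g_z<g_j\text{ for all }j\in S\setminus\{y\}\}.$$
Let $L$ be differentiable at $\boldsymbol g\in O$, and let $j\in S\setminus\{y\}$. Exchanging $g_j$ and $g_z$ leaves $L$ unchanged, so the gradient inequality gives $(\partial_jL-\partial_zL)(g_j-g_z)\ge0$. Thus $\partial_zL>0$ would give $m+1$ competitors with positive partial derivatives.

Hence $\partial_zL\le0$ almost everywhere on $O$. A finite convex function is locally Lipschitz. So $L$ is non-increasing in $g_z$ along almost every line in $O$ parallel to $\boldsymbol e_z$, and by continuity along every such line in the closure of $O$. This gives (R). ∎

## C Useful Lemmas

### C.1 Lemmas for the Lower Bounds

**Lemma C.1.** *Let $L$ be calibrated.*

*(i) If $\eta^*\ge1-c$, then $H_+(\boldsymbol\eta)=H(\boldsymbol\eta)$.*

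*(ii) If $L$ is admissible and $\eta^*=1-c>1/K$, then $H_0(\boldsymbol\eta)=H(\boldsymbol\eta)$.*

*Proof.* If $\eta^*>1-c$, abstention has positive target excess risk. Calibration gives $H_->H$, and hence $H_+=H$. A vector with $\eta^*=1-c$ is a limit of such vectors, so (i) follows from Proposition B.1.

If $\eta^*<1-c$, every prediction has positive target excess risk, and hence $H_-=H$. A vector with $\eta^*=1-c>1/K$ is a limit of such vectors, obtained by mixing it with the uniform distribution on $\mathcal Y$. At this vector, therefore, $H_+=H_-=H$. Convexity of $F$ in $r$ gives $H_0\le\max\{H_+,H_-\}$, which proves (ii). ∎

The next lemma is the quantitative core of the lower bounds.

**Lemma C.2.** *Let $K\ge m+2$ and $\delta>0$, and let $L$ be calibrated.*

*(i) If $L\in\mathcal A_m$, let $\boldsymbol\eta$ be the vector of Proposition 5.1 and let $b=\min_{y\in S}H_0(\boldsymbol e_y)$. Then*
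$$H_+(\boldsymbol\eta)-H(\boldsymbol\eta)\le\frac\delta c\,\big(H(\boldsymbol\eta)-b\big).$$

*(ii) If $L\in\mathcal S_m$ and $\boldsymbol\eta$ is uniform on $S$, the same inequality holds with $b=0$.*

*Proof.* In both cases, Proposition 5.1 and calibration give $H_+(\boldsymbol\eta)>H(\boldsymbol\eta)$. Lemma C.1(i) then implies $\eta^*<1-c$. For $y\in S$, define
$$d_y=1-c-\eta_y>0,\qquad \boldsymbol\eta^{(y)}=\frac{c\,\boldsymbol\eta+d_y\,\boldsymbol e_y}{c+d_y}.$$
Since $c+d_y=1-\eta_y$, the coordinates of $\boldsymbol\eta^{(y)}$ other than $y$ sum to $c$. Its $y$-th coordinate is thus $1-c$. Each other coordinate is at most $\eta^*$, so the largest coordinate of $\boldsymbol\eta^{(y)}$ is $1-c$.

Let $(w_y)_{y\in S}$ be the probability vector proportional to $\eta_y(1+c/d_y)$. Then $\boldsymbol\eta=\sum_yw_y\boldsymbol\eta^{(y)}$, because
$$\sum_y\eta_y\Big(1+\frac c{d_y}\Big)\big(\boldsymbol\eta^{(y)}-\boldsymbol\eta\big)=\sum_y\eta_y(\boldsymbol e_y-\boldsymbol\eta)=\boldsymbol 0 .$$
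By concavity,
$$H(\boldsymbol\eta)\ge\sum_yw_yH(\boldsymbol\eta^{(y)}).\tag{6}$$
The weight $w_y$ increases with $\eta_y$, while $d_y$ decreases. Chebyshev's sum inequality therefore gives
$$\sum_yw_yd_y\le\frac1{m+1}\sum_{y\in S}d_y=1-c-\frac1{m+1}=\delta .\tag{7}$$

(i) We have $1-c>1/(m+1)>1/K$. Lemma C.1(ii) and the concavity of $H_0$ yield
$$H(\boldsymbol\eta^{(y)})-b=H_0(\boldsymbol\eta^{(y)})-b\ge\frac c{c+d_y}\big(H_0(\boldsymbol\eta)-b\big).$$
Concavity also gives $H_0(\boldsymbol\eta)\ge b$. Combining (6), Jensen's inequality for $d\mapsto c/(c+d)$, and (7), we obtain
$$H(\boldsymbol\eta)-b\ge\frac c{c+\delta}\big(H_0(\boldsymbol\eta)-b\big).$$
Rearranging and using $H_+\le H_0$ proves (i).

(ii) Here $d_y=\delta$ for every $y$. Lemma C.1(i) and $L\ge0$ give
$$H(\boldsymbol\eta^{(y)})=H_+(\boldsymbol\eta^{(y)})\ge\frac c{c+\delta}H_+(\boldsymbol\eta).$$
Substituting this in (6) proves (ii). ∎

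### C.2 Lemmas for the Additive Loss

Fix $(r,\boldsymbol g)$, and write $s=r+\beta$ and $G=g_{[1]}-g_{[m+1]}$. Define the affine function
$$f(\boldsymbol v)=\sum_yv_yM_y(s,\boldsymbol g)-s\Big(\sum_yv_y-1\Big),\qquad \boldsymbol v\in\mathbb R^K .$$
For $A\subseteq\mathcal Y$, let $f(A)$ be its value at the indicator vector $\boldsymbol 1_A$.

We study $f$ on the polytopes $P_t=\{\boldsymbol v\in[0,1]^K:\sum_yv_y\le t\}$. A vertex of $P_t$ has at most one fractional coordinate, and if it has one, its coordinates sum to $t$. In particular, the vertices of $P_{m+1}$ are the vectors $\boldsymbol 1_A$ with $|A|\le m+1$. The definition of $\rho$ gives
$$\boldsymbol\eta/\rho\in P_{1/(1-c)}.\tag{8}$$

**Lemma C.3.** *Let $s\ge0$ and $k=|A|\le m+1$. Then:*

*(a) $f(A)\ge0$.*

*(b) If $k\le m$ and $\hat y\notin A$, then $f(A)\ge s/(m+1)$.*

*(c) If $k=m+1$ and $\hat y\notin A$, then $f(A)\ge G$.*

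*(d) $f(A)\ge(s-mG)_+\big(1-\frac k{m+1}\big)$.*

*Proof.* Since $f(\emptyset)=s$, we may assume $k\ge1$. In each part we bound $M_y$ from below, for $y\in A$, by choosing a set in (3).

(a) Choose $A$ itself. The score terms cancel on summing over $y\in A$, which leaves $\sum_{y\in A}M_y\ge(k-1)s$.

(b) Choose $A\cup\{\hat y\}$. Then
$$\sum_{y\in A}M_y\ge\frac{k^2s+\sum_{y\in A}(g_{\hat y}-g_y)}{k+1}\ge(k-1)s+\frac s{k+1}.$$

(c) For $y\in A$, let $j$ be a label of lowest score in $A\setminus\{y\}$. The $m+1$ labels of $(A\setminus\{y\})\cup\{\hat y\}$ all have score at least $g_j$, so $g_j\le g_{[m+1]}$. Choose $(A\setminus\{j\})\cup\{\hat y\}$. Compared with (a), each of the $m+1$ lower bounds gains at least $G/(m+1)$.

(d) By (a), we may assume $k\le m$ and $s>mG$. Extend $A$ to a set of size $m+1$ by adding labels of score at least $g_{[m+1]}$, and choose that set. Its mean score is at least the mean score of $A$ minus $(1-\frac k{m+1})G$. Therefore
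$$f(A)\ge\frac{kms}{m+1}-k\Big(1-\frac k{m+1}\Big)G-(k-1)s=(s-kG)\Big(1-\frac k{m+1}\Big).$$
Since $k\le m$, this proves (d). ∎

**Lemma C.4.** *Let $c\le m/(m+1)$ and $L=L_{m,\beta}$. Then $H(\boldsymbol\eta)=1-\rho$, $B(L)=c$, and*
$$\Delta W\ge\begin{cases}\rho f(\boldsymbol\eta/\rho)+(1-s)_+(\rho-1+c)&\text{if }s\ge0,\\ \rho-1+c&\text{if }s<0.\end{cases}\tag{9}$$
*Moreover, $f(\boldsymbol\eta/\rho)\ge0$ when $s\ge0$.*

*Proof.* The last claim follows from Lemma C.3(a) and (8), since $1/(1-c)\le m+1$. By the definition of $f$,
$$W=\rho f(\boldsymbol\eta/\rho)+s(1-\rho)+c(1-s)_+ .$$
Considering $s\le1$ and $s>1$ separately gives
$$s(1-\rho)+c(1-s)_+\ge1-\rho+(1-s)_+(\rho-1+c).$$
For $s<0$, the inequality $M_y\ge0$ gives $W\ge c$. In all cases, $W-(1-\rho)$ is at least the right-hand side of (9), which is nonnegative.

It remains to show that the value $1-\rho$ is attained. At $(s,\boldsymbol g)=(0,\boldsymbol 0)$, the loss is $c$. At $(s,\boldsymbol g)=(1,\boldsymbol e_j)$, formula (3) shows that the loss is $\mathbb I_{y\ne j}$. Hence $H(\boldsymbol\eta)=\min\{c,1-\eta^*\}=1-\rho$. This equals $c$ at the uniform distribution on $\mathcal Y$, so $B(L)=c$. ∎

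## D Proofs of Theorems and Corollaries

### D.1 Proof of Theorem 5.2 and Corollary 5.3

Suppose that $c\ge m/(m+1)$ and that $L\in\mathcal A_m\cup\mathcal S_m$ is calibrated. The vector $\boldsymbol\eta$ of Proposition 5.1 has $\eta^*\ge1/(m+1)\ge1-c$. Lemma C.1(i) gives $H_+(\boldsymbol\eta)=H(\boldsymbol\eta)$. Proposition 5.1 then provides pairs with arbitrarily small $\Delta W$ and with $\Delta W_{0\text{-}1\text{-}c}=\rho>0$. This contradicts calibration.

If $c<m/(m+1)$, then $L_{m,\beta}\in\mathcal A_m\cap\mathcal S_m$ is calibrated by Theorem 6.2, whose proof does not use the present theorem.

For the corollary, let $m_0=\lfloor1/(1-c)\rfloor$, so that $1\le m_0\le K-1$. The inequality $c<m/(m+1)$ is equivalent to $m\ge m_0$. Theorem 6.2 provides a calibrated loss of order $m_0$, and Theorem 5.2 excludes every smaller order. ∎

### D.2 Proof of Theorem 6.1

Take a distribution with a single input, whose class probability vector is the $\boldsymbol\eta$ of Lemma C.2. Then $R^*=H(\boldsymbol\eta)$. The pairs of Proposition 5.1 never abstain and predict a label of probability zero. Since $b\ge0$, Lemma C.2 bounds their surrogate risk by
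$$H_+(\boldsymbol\eta)+\varepsilon\le(1+\delta/c)H(\boldsymbol\eta)+\varepsilon .$$
Their surrogate excess risk is thus at most $\delta B(L)/c+\varepsilon$, while their target excess risk is $\rho\ge1-c$. The claim about $\Gamma$ follows from its monotonicity. ∎

### D.3 Proof of Theorem 6.2

Put $\theta=(1/(1-c)-m)_+$. Then $\theta\in[0,1)$ and $\kappa=(1-\theta)/(m+1)$. We claim that, for $s\ge0$,
$$f(\boldsymbol v)\ge\kappa s\,(1-v_{\hat y})\qquad\text{for all }\boldsymbol v\in P_{m+\theta}.\tag{10}$$
Both sides are affine in $\boldsymbol v$, so it suffices to check the vertices.

At a vertex $\boldsymbol 1_A$ with $|A|\le m$, the claim follows from Lemma C.3(a) and (b). Every other vertex is $\boldsymbol v=\boldsymbol 1_A+\theta\boldsymbol e_z$ with $|A|=m$ and $z\notin A$. There,
$$f(\boldsymbol v)=(1-\theta)f(A)+\theta f(A\cup\{z\})\ge\kappa s\,\mathbb I_{\hat y\notin A}\ge\kappa s\,(1-v_{\hat y}).$$
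This proves (10). By (8), it applies to $\boldsymbol v=\boldsymbol\eta/\rho$.

**(i) Case $r>0$.** Here $s>\beta$. Inequalities (9) and (10) give
$$\Delta W\ge\kappa\beta\,(\rho-\eta_{\hat y})=\kappa\beta\,\Delta W_{0\text{-}1\text{-}c}.$$

**(ii) Case $r\le0$.** Here $s\le\beta$. Lemma C.4 gives
$$\Delta W\ge(1-\beta)(\rho-1+c)=(1-\beta)\,\Delta W_{0\text{-}1\text{-}c}.$$

Together with $B(L_{m,\beta})=c$, the two cases prove the bound. For $\beta=1/(1+\kappa)$, both terms in the maximum equal $1+1/\kappa$. ∎

### D.4 Proof of Theorem 6.3

**Lower bounds.** Assume only that $0<c<m/(m+1)$. We may suppose that $C=C(L)$ is finite, so that $L$ is calibrated. Let $\boldsymbol\eta$ and $b$ be as in Lemma C.2. The pairs of Proposition 5.1 have target excess risk at least $1-c$. Letting $\varepsilon\to0$ gives
$$\frac{1-c}C\le H_+(\boldsymbol\eta)-H(\boldsymbol\eta)\le\frac\delta c\,\big(B(L)-b\big).\tag{11}$$
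For $L\in\mathcal S_m$, we use (11) with $b=0$ and obtain $\Lambda(L)\ge(1-c)/\delta$.

For $L\in\mathcal A_m$, note that every pair $(0,\boldsymbol g)$ abstains, and so has target excess risk $c$ at $\boldsymbol e_y$. Hence
$$H_0(\boldsymbol e_y)\ge H(\boldsymbol e_y)+\frac cC\ge\frac cC .$$
Thus $b\ge c/C$. Multiplying (11) by $C/\delta$ now gives $(1-c)/\delta\le\Lambda(L)-1$.

**Attainment.** Suppose also that $c\ge(m-1)/m$. Then $1/(1-c)\ge m$, so $\kappa=\delta/(1-c)$. By Theorem 6.2, the loss $L_{m,\beta}$ with $\beta=1/(1+\kappa)$ attains the bound for $\mathcal A_m$.

For $\mathcal S_m$, let $\chi(r)=\min\{1,(1+r)_+\}$ and define
$$\widetilde L(r,\boldsymbol g;y)=\chi(r)\,M_y(1,\boldsymbol g)+c\,(1-\chi(r))+(1-|r|)_+ .$$
This loss belongs to $\mathcal S_m$. For $r\le0$ we have $(1-|r|)_+=\chi(r)$, and hence $W\ge c$. For $r>0$ we have $\chi(r)=1$, and (10) with $s=1$ gives
$$W\ge\sum_y\eta_yM_y(1,\boldsymbol g)\ge1-\rho+\kappa\,(\rho-\eta_{\hat y}).$$
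The pairs $(-1,\boldsymbol 0)$ and $(1,\boldsymbol e_j)$ have risks $c$ and $1-\eta_j$. Therefore $H=1-\rho$ and $B(\widetilde L)=c$. The two lower bounds on $W$ show that $C(\widetilde L)\le1/\kappa=(1-c)/\delta$. ∎

### D.5 Proof of Theorem 6.5

Lemma C.4 gives $B(L)=c$. Put $a=\min\{s,mG\}$. We show that $\Delta W\ge\Delta W_{0\text{-}1\text{-}c}/(m+2)$, where (1) now refers to the new rejection rule.

**(i) Case $a>(m+1)/(m+2)$.** The classifier predicts $\hat y$. Both $s/(m+1)$ and $G$ exceed $1/(m+2)$. Lemma C.3(a)–(c) gives
$$f(\boldsymbol v)\ge\frac{1-v_{\hat y}}{m+2}$$
at every vertex of $P_{m+1}$, and hence on all of $P_{m+1}$. By (8) and (9), $\Delta W\ge(\rho-\eta_{\hat y})/(m+2)$.

**(ii) Case $a\le(m+1)/(m+2)$.** The classifier abstains. If $s<0$, the claim follows directly from (9), so let $s\ge0$. We have $(s-mG)_+=s-a$. Extending Lemma C.3(d) affinely to $P_{m+1}$ gives
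$$\rho f(\boldsymbol\eta/\rho)\ge(s-a)\Big(\rho-\frac1{m+1}\Big)\ge(s-a)(\rho-1+c),$$
where the last step uses $c\le m/(m+1)$. By (9),
$$\Delta W\ge\big(s-a+(1-s)_+\big)(\rho-1+c)\ge(1-a)(\rho-1+c)\ge\frac{\rho-1+c}{m+2}.$$

Integrating over the input proves the theorem. ∎
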